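# A MORSE–SARD THEOREM FOR SET-VALUED MAPPINGS WITH SMOOTH SUPPORT FUNCTIONS, AND GENERIC REGULARITY OF INCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ map $\mathbb R^n$ into the nonempty compact convex subsets of $\mathbb R^m$, and suppose that its support function is of class $C^k$ in $x$ for each fixed direction. We prove that the critical values of $F$ have zero Hausdorff measure in dimension $m-1+n/k$. If $k\ge n$ and the gradient of the support function is jointly continuous, it follows that for almost every $u$ the constraint $u\in F(x)$ is metrically regular at all its solutions, so that the Fermat and Lagrange conditions need no constraint qualification. The order $n$ and, for $k\ge n$, the exponent $m-1+n/k$ are optimal.

*Key words and phrases:* Morse–Sard theorem, Support function, Inclusion constraints, Metric regularity, Optimality conditions.

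2020 *Mathematics Subject Classification.* Primary 49J53, 58K05; Secondary 90C31, 52A20.

## 1. INTRODUCTION

The support function turns a convex-valued mapping into a family of real functions, to which differential calculus applies. Dien [7] and Amahroq, Gadhi and Riahi [1] used it to obtain optimality conditions for the case $u=0$ of the problem

$$(P_u)\qquad \text{Maximize } f(x)\ \text{ subject to } u\in F(x).$$

The Fermat condition of [1, Theorem 4.3] assumes that the constraint is regular at the solution, a point which is not known in advance. For finitely many smooth equations and inequalities, such an assumption is justified by Sard's theorem: it holds at all feasible points for almost every right-hand side (see [21]). Our aim is to prove the corresponding theorem for inclusions, with smoothness measured by the support function.

Let $F$ map $\mathbb R^n$ into the nonempty compact convex subsets of $\mathbb R^m$, and put $h_p(x):=\max_{y\in F(x)}\langle p,y\rangle$. Call $u$ a critical value if, for some $x$, there is a nonzero normal $p$ to $F(x)$ at $u$ with $\nabla h_p(x)=0$. We show that *the critical values form a Lebesgue null set as soon as each $h_p$ is of class $C^n$*. No uniformity in $p$ is required. The values may be arbitrary compact convex sets, whose shape, facial structure and dimension change with $x$. When $\nabla h_p(x)$ is continuous in $(p,x)$, the critical values are exactly those at which metric regularity fails.

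The closest results known to us are Ioffe's Sard theorems for set-valued mappings with tame or stratifiable graphs [14, 15], and the theorems of [2, 3] on continuous selections of smooth families (see also [12]). They rely on a description of the graph by smooth pieces, which is not available here. The Morse–Sard theorem also holds for differences of convex functions of two variables [18], but Whitney's example [22] shows that it fails for three. The choice of the smoothness assumption matters: we show that the conclusion is false for an analytic rotation of one fixed convex body in $\mathbb R^4$.

Section 2 fixes the notation and gives a covering lemma for caps of convex bodies. Section 3 proves the Morse–Sard theorem and discusses its sharpness. Section 4 derives the optimality conditions for $(P_u)$ and ends with an application to minimax problems.

## 2. PRELIMINARIES

Throughout, $\Omega$ is an open subset of $\mathbb R^n$ and $F:\Omega\rightrightarrows\mathbb R^m$ has nonempty values. We work in finite dimensions; on Hilbert space, Sard's theorem already fails for smooth real functions [16]. We write $\mathbb B$ for the closed Euclidean unit ball, $|A|$ for Lebesgue outer measure and $\mathcal H^s$ for Hausdorff outer measure. We set

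$$\delta_A^*(p):=\sup_{y\in A}\langle p,y\rangle,\qquad h_p(x):=\delta^*_{F(x)}(p),\qquad F^-(u):=\{x\in\Omega: u\in F(x)\}$$

and, for $u\in F(x)$,

$$N_{F(x)}(u):=\{p\in\mathbb R^m:\langle p,u\rangle=h_p(x)\}.$$

In the notation of [1], $h_p(x)=-C_F(-p,x)$.

**Definition 2.1.** Let $\bar u\in F(\bar x)$. The mapping $F$ is *metrically regular* at $(\bar x,\bar u)$ if there is $\kappa>0$ such that

$$d(x,F^-(u))\le\kappa\, d(u,F(x))$$

for all $(x,u)$ near $(\bar x,\bar u)$.

Keeping $u=\bar u=0$ fixed gives the weaker regularity assumption of [1, Definition 4.1].

**Definition 2.2.** Let $k\ge1$ be an integer. We denote by $Z_k(F,u)$ the set of $x\in F^-(u)$ for which there is a nonzero $p\in N_{F(x)}(u)$ such that $h_p$ is of class $C^k$ near $x$ and $\nabla h_p(x)=0$. We put

$$\Delta_k(F):=\{u\in\mathbb R^m:Z_k(F,u)\ne\emptyset\}.$$

If every $h_p$ is $C^k$, then $\Delta_k(F)$ is the set of critical values described in the introduction. For a single-valued $C^k$ mapping it is the usual set of critical values.

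The next lemma is a form of the cap covering argument of Ewald, Larman and Rogers [9]. A related estimate for exact support points was obtained by Fu, Pokorný and Rataj [11]. We include the proof of the approximate version that we need.

**Lemma 2.1.** *Let $R>0$ and $0<\varepsilon\le1$. Let $T$ be a set of triples $(p,y,w)$ of vectors in $\mathbb R^m$, with $\|p\|\ge1$ and $y,w\in R\mathbb B$, such that*

$$\langle p,\tilde y-y\rangle\le\varepsilon\quad\text{and}\quad\langle p,\tilde w-w\rangle\le\varepsilon$$

*for all $(p,y,w),(\tilde p,\tilde y,\tilde w)\in T$. Then $S:=\{y-w:(p,y,w)\in T\}$ can be covered by at most $C\varepsilon^{1-m}$ balls of radius $\varepsilon$, where $C$ depends only on $m$ and $R$.*

*Proof.* We may assume that $T\neq\emptyset$ and that all the $p$ are unit vectors. Let $K_1$ and $K_2$ be the closed convex hulls of the points $y$ and of the points $w$, each enlarged by adding $\mathbb B$. Put $K:=K_1+K_2$ and $t:=6\varepsilon$. For a convex body $L$ and a unit vector $p$, write

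$$\operatorname{cap}(L,p,s):=\{z\in L:\langle p,z\rangle\ge\delta_L^*(p)-s\}.$$

For $(p,y,w)\in T$, the ball $y+(1-\varepsilon)p+\varepsilon\mathbb B$ lies in $\operatorname{cap}(K_1,p,t/2)$, and $w+(1-\varepsilon)p$ lies in $\operatorname{cap}(K_2,p,t/2)$. Hence

$$S+\varepsilon\mathbb B\subset W:=\bigcup_{\|p\|=1}\big(\operatorname{cap}(K_1,p,t/2)-\operatorname{cap}(K_2,p,t/2)\big).$$

It is enough to prove $|W|\le Ct$, since a maximal $\varepsilon$-separated subset of $S$ then has at most $C\varepsilon^{1-m}$ points.

For $z\in K$, consider the symmetric convex set $M(z):=(K-z)\cap(z-K)$. We have

$$z'\in z+\tfrac12M(z)\ \Longrightarrow\ \tfrac12M(z)\subset M(z')\subset2M(z).\tag{2.1}$$

The first inclusion follows from $z+M(z)\subset K$. For the second, if $a\in M(z')$ then $z\pm\frac12a=\frac12(z'\pm a)+\frac12(2z-z')\in K$.

Let $z_p$ be the centroid of $C_p:=\operatorname{cap}(K,p,t)$, and let $M_p:=M(z_p)$. A convex body $L\subset\mathbb R^m$ with centroid $0$ satisfies $-L\subset mL$ (see [20]). This fact and the inclusion $z_p\pm M_p\subset K$ give

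$$C_p\subset z_p+mM_p,\qquad |\langle p,a\rangle|\le t\quad\text{for all }a\in M_p.\tag{2.2}$$

Each $C_p$ contains a ball of radius $\varepsilon$, so the volumes $|M_p|$ are bounded below. There is therefore a finite maximal set $P$ of unit vectors such that the sets $z_q+\frac12M_q$, $q\in P$, are pairwise disjoint.

The body $K$ contains a ball $z_0+2\mathbb B$. If $t<1$, every point of $z_0+(1-t)(K-z_0)$ is the centre of a ball of radius $2t$ contained in $K$, so by (2.2) it lies in none of these disjoint sets. Thus

$$\sum_{q\in P}|M_q|\le2^m\,m\,t\,|K|\le Ct,\tag{2.3}$$

and this bound is obvious if $t\ge1$.

Now let $\|p\|=1$, $y\in\operatorname{cap}(K_1,p,t/2)$ and $w\in\operatorname{cap}(K_2,p,t/2)$. By maximality, $z_p+\frac12M_p$ meets $z_q+\frac12M_q$ for some $q\in P$. By (2.1), $M_p\subset4M_q$ and $z_p\in z_q+\frac52M_q$. With $\lambda:=4m+4$, (2.2) yields

$$y+w\in C_p\subset C_q':=\operatorname{cap}(K,q,\lambda t).$$

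Fix maximizers $y_q$ and $w_q$ of $\langle q,\cdot\rangle$ on $K_1$ and $K_2$. Then $y+w_q$ and $y_q+w$ also belong to $C_q'$. The homothety with centre $y_q+w_q$ and ratio $1/\lambda$ maps $C_q'$ into $C_q$. Consequently

$$y-w\in y_q-w_q+\lambda(C_q-C_q)\subset y_q-w_q+2\lambda mM_q.$$

Together with (2.3), this gives $|W|\le Ct$. □

## 3. CRITICAL VALUES AND THE SUPPORT FUNCTION OF A SET-VALUED MAPPING

For smooth single-valued mappings, the theorem of Morse [17] and Sard [19] was refined by Federer [10, 3.4.3], who bounded the dimension of the set of critical values, and by Dubovitskiĭ [8], who bounded the critical part of almost every fibre. Our main theorem has the same two forms.

**Theorem 3.1.** *Let $F:\Omega\rightrightarrows\mathbb R^m$ be locally bounded with nonempty values, and let $k\ge1$ be an integer.*

i) *$\mathcal H^{m-1+n/k}(\Delta_k(F))=0$. In particular, $\Delta_k(F)$ is Lebesgue null if $k\ge n$.*

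ii) *If $k\le n$, then $\mathcal H^{n-k}(Z_k(F,u))=0$ for almost every $u\in\mathbb R^m$.*

We cannot differentiate with respect to $p$. Instead, we compare nearby critical points of two arbitrary $C^k$ functions, through an inequality that involves only their values at finitely many nodes (Proposition 3.3). For the functions $h_p$ these values are convex in $p$, which makes Lemma 2.1 applicable.

We first sort critical points by Boardman's construction of Jacobian extensions [4]. Let $J$ be the space of families $a=(a_\alpha)$ indexed by the multi-indices $\alpha\in\mathbb N^n$ with $1\le|\alpha|\le k$. For a $C^k$ function $f$ and a polynomial $\varphi$ on $J$, put

$$Jf(x):=(\partial^\alpha f(x))_{1\le|\alpha|\le k},\qquad\varphi[f](x):=\varphi(Jf(x)).$$

We say that $\varphi$ has *order at most* $j$ if it depends only on the $a_\alpha$ with $|\alpha|\le j$. When $j\le k-1$, the vector

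$$D\varphi:=\Big(\sum_{|\alpha|\le j}a_{\alpha+e_l}\frac{\partial\varphi}{\partial a_\alpha}\Big)_{l=1}^n$$

has components of order at most $j+1$, and $\nabla(\varphi[f])=(D\varphi)[f]$.

**Definition 3.1.** A *scheme* consists of finite ordered sets of polynomials

$$\mathcal I_1\subset\dots\subset\mathcal I_k,\qquad\emptyset=\mathcal B_0\subset\mathcal B_1\subset\dots\subset\mathcal B_{k-1}=\{\psi_1,\dots,\psi_d\},$$

such that $\mathcal I_1=\{a_{e_1},\dots,a_{e_n}\}$ and, for $1\le j\le k-1$:

- $\mathcal B_j\subset\mathcal I_j$;
- $\mathcal I_{j+1}$ is obtained by adding to $\mathcal I_j$ the coordinates of the exterior products $D\varphi\wedge\bigwedge_{\psi\in\mathcal B_j}D\psi$, $\varphi\in\mathcal I_j$, an empty product being $1$.

We write $\nu_i$ for the least $j$ with $\psi_i\in\mathcal B_j$. A point $a\in J$ *fits* the scheme if all elements of $\mathcal I_k$ vanish at $a$ and $D\psi_1(a),\dots,D\psi_d(a)$ are linearly independent.

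The elements of $\mathcal I_j$ have order at most $j$. In particular, $\psi_i$ has order at most $\nu_i$, and $1\le\nu_i\le k-1$. There are countably many schemes, since all coefficients are integers.

Every $a$ with $a_{e_1}=\dots=a_{e_n}=0$ fits some scheme. Indeed, if $\mathcal I_j$ vanishes at $a$, extend $\mathcal B_{j-1}$ to $\mathcal B_j\subset\mathcal I_j$ so that the vectors $D\psi(a)$, $\psi\in\mathcal B_j$, form a basis of the span of the $D\varphi(a)$, $\varphi\in\mathcal I_j$. Then $\mathcal I_{j+1}$ vanishes at $a$.

**Definition 3.2.** Suppose that we are given:

- a scheme with $d\le n$ and $n-d$ coordinate vectors, and let $E(a)$ be the square matrix whose rows are $D\psi_1(a),\dots,D\psi_d(a)$ and these vectors;
- an open ball $V\subset J$ and an invertible matrix $E_0$ such that $\|E_0^{-1}E(a)-I\|\le\frac12$ for all $a\in V$;
- concentric open balls $U_0\subset U\subset\mathbb R^n$ of radii $\rho_0\le1$ and $2\rho_0$.

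The corresponding *cell* $\mathcal C$ is the set of pairs $(f,x)$ such that $f\in C^k(U)$, $Jf(U)\subset V$, $x\in U_0$, and $Jf(x)$ fits the scheme. For $0<\eta\le1$ and $0<\rho\le\rho_0$, we set

$$\mathcal C(\eta,\rho):=\{(f,x)\in\mathcal C:\ \|Jf(z)-Jf(x)\|\le\eta\ \text{ for all } z\in x+\rho\mathbb B\}.$$

We use only rational centres, radii and matrices $E_0$, so there are countably many cells. By continuity, if $f$ is $C^k$ near $x$ and $\nabla f(x)=0$, then $(f|_U,x)$ belongs to a cell with $U$ as small as we please. For fixed $\eta$, the sets $\mathcal C(\eta,\rho)$ increase to $\mathcal C$ as $\rho\searrow0$.

In the next two statements a cell is fixed. The letters $c$ and $C$ denote positive constants that depend only on that cell, and in particular not on $\eta$, $\rho$, $r$ or the functions involved. The proof of the first statement follows Morse's idea [17] of integrating along nested submanifolds.

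**Lemma 3.2.** *There are $c,C>0$ such that, if $(f,x)\in\mathcal C(\eta,\rho)$, $0<r\le c\rho$ and $\|\tilde x-x\|\le\sqrt n\,r$, then*

$$|f(\tilde x)-f(x)|\le C\Big(\eta r^k+\sum_{i=1}^d r^{\nu_i-1}\,\psi_i[f](\tilde x)^2\Big).\tag{3.1}$$

*Proof.* Define $\Theta:U\to\mathbb R^n$ as follows. Its first $d$ components are the $\psi_i[f](z)$, and the others are the $n-d$ chosen coordinates of $z-x$. Then $\Theta$ is $C^1$, $\Theta(x)=0$, and its Jacobian matrix is $E(Jf(z))$. Thus $E_0^{-1}\Theta-\mathrm{id}$ is $\frac12$-Lipschitz. It follows that $\Theta$ is a diffeomorphism onto its image, that $\Theta$ and $\Theta^{-1}$ are $C$-Lipschitz, and that the image contains a ball about $0$ whose radius depends only on the cell.

Let $t:=\Theta(\tilde x)$, so that $\|t\|\le Cr$, and put

$$\lambda:=\eta r^k+\sum_{i=1}^d|t_i|^{\nu_i+1}.$$

If $c$ is small enough, then $\lambda\le1$, and $\Theta^{-1}$ is defined on $\|t\|\mathbb B$ with values in $x+\rho\mathbb B$. Since $|t_i|^{\nu_i+1}\le Cr^{\nu_i-1}t_i^2$, it suffices to show that $|f(\tilde x)-f(x)|\le C\lambda$.

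For $0\le l\le k-1$, let $t^{(l)}$ be obtained from $t$ by replacing with $0$ every $t_i$ such that $i\le d$ and $\nu_i\le l$. Put $t^{(k)}:=0$. The arcs

$$S_l:=\Theta^{-1}\big([t^{(l+1)},t^{(l)}]\big),\qquad l=k-1,\dots,0,$$

form a path from $x$ to $\tilde x$. On $S_l$ we have $\psi[f]=0$ for all $\psi\in\mathcal B_l$. The length $L_l$ of $S_l$ satisfies

$$L_{k-1}\le Cr,\qquad L_l\le C\lambda^{1/(l+2)}\quad(l\le k-2),\tag{3.2}$$

because for $l\le k-2$ only the coordinates with $\nu_i=l+1$ vary along $S_l$.

Put $S_k:=\{x\}$ and

$$\mu_{0,l}:=\max_{S_l}|f-f(x)|,\qquad\mu_{j,l}:=\max_{\varphi\in\mathcal I_j}\max_{S_l}|\varphi[f]|\quad(1\le j\le k).$$

Then $\mu_{j,k}=0$ for all $j$. We claim that

$$\mu_{j,l}\le\mu_{j,l+1}+CL_l\,\mu_{j+1,l}\qquad(0\le j\le l\le k-1).\tag{3.3}$$

The arc $S_l$ starts at a point of $S_{l+1}$, so it is enough to bound derivatives along $S_l$ by $C\mu_{j+1,l}$. For $j=0$ this follows from the definition of $\mathcal I_1$. Let $j\ge1$, $\varphi\in\mathcal I_j$ and $\Psi:=\bigwedge_{\psi\in\mathcal B_j}\nabla(\psi[f])$. The matrices $E(a)$, $a\in V$, have uniformly bounded inverses, so $\|\Psi\|\ge 1/C$. A unit tangent vector $v$ to $S_l$ is orthogonal to all factors of $\Psi$, since $\mathcal B_j\subset\mathcal B_l$. Hence

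$$|\langle\nabla(\varphi[f]),v\rangle|\le\frac{\|\nabla(\varphi[f])\wedge\Psi\|}{\|\Psi\|}\le C\mu_{j+1,l},$$

which proves (3.3).

The elements of $\mathcal I_k$ vanish at $Jf(x)$ and are Lipschitz on $V$, so $\mu_{k,k-1}\le C\eta$. By (3.2) and (3.3),

$$\mu_{j,k-1}\le C\eta r^{k-j}\le C\lambda^{1-j/k}\qquad(0\le j\le k).\tag{3.4}$$

This settles the case $k=1$. For $k\ge2$ we show, for $l=k-2,\dots,0$ in turn, that

$$\mu_{j,l}\le C\lambda^{1-j/(l+2)}\qquad(0\le j\le l+1).\tag{3.5}$$

The numbers $\mu_{j,l+1}$ already satisfy this bound, by (3.4) if $l=k-2$, and otherwise by the previous step and $\lambda\le1$. For $\varphi\in\mathcal I_{l+1}$ the function $\varphi[f]$ is $C$-Lipschitz, because $l+1\le k-1$. Therefore

$$\mu_{l+1,l}\le\mu_{l+1,l+1}+CL_l\le C\lambda^{1/(l+2)}.$$

This is (3.5) for $j=l+1$. The cases $j=l,\dots,0$ follow successively from (3.2) and (3.3). Finally, $|f(\tilde x)-f(x)|\le\mu_{0,0}\le C\lambda$. □

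Fix points $\zeta_1,\dots,\zeta_N\in[0,1]^n$ at which interpolation by polynomials of degree at most $k$ is uniquely solvable. The *nodes* of a cube $Q=x_0+r[0,1]^n$ are the points $x_\tau:=x_0+r\zeta_\tau$, $1\le\tau\le N$.

**Proposition 3.3.** *There are $c,C_0>0$, depending only on the cell, with the following property. Let $Q$ be a cube of side $r\le c\rho$. To every $f$ such that $(f,x)\in\mathcal C(\eta,\rho)$ for some $x\in Q$, one can assign numbers $\gamma(f),b_1(f),\dots,b_N(f)\in[-C_0,C_0]$ so that*

$$|f(\tilde x)-f(x)|\le C_0\eta r^k+\gamma(f)-\gamma(\tilde f)-\sum_{\tau=1}^Nb_\tau(\tilde f)\big(f(x_\tau)-\tilde f(x_\tau)\big)\tag{3.6}$$

*for all $(f,x),(\tilde f,\tilde x)\in\mathcal C(\eta,\rho)$ with $x,\tilde x\in Q$.*

*Proof.* Take $c\le1/\sqrt n$ small enough for Lemma 3.2. Then $r\le1$, and $Q\subset x+\rho\mathbb B$ for all $x\in Q$.

**i)** Let $P_f$ be the polynomial of degree at most $k$ that interpolates $f$ at the nodes, and put $a(f):=JP_f(x_0)$. By scaling,

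$$a_\alpha(f)=r^{-|\alpha|}\sum_\tau c_{\alpha\tau}f(x_\tau),\tag{3.7}$$

with fixed coefficients $c_{\alpha\tau}$.

Let $(f,x)\in\mathcal C(\eta,\rho)$ with $x\in Q$, and let $T$ be the Taylor polynomial of degree $k$ of $f$ at $x$. Then $|\partial^\alpha(f-T)|\le C\eta r^{k-|\alpha|}$ on $Q$ for $|\alpha|\le k$. Since $P_f-T=P_{f-T}$, we obtain

$$|\partial^\alpha(f-P_f)|\le C\eta r^{k-|\alpha|}\quad\text{on }Q,\qquad|\alpha|\le k.\tag{3.8}$$

In particular $\|JP_f\|\le C$ on $Q$. The function $\psi_i[f]$ is $C$-Lipschitz and vanishes at $x$, and $\psi_i$ has order at most $k-1$. So (3.8) gives

$$\|a(f)\|\le C,\qquad|\psi_i(a(f))|\le Cr.\tag{3.9}$$

**ii)** Take two pairs as in the statement and write $a:=a(f)$, $\tilde a:=a(\tilde f)$. Define a quadratic form on $J$ by

$$q(\xi):=\sum_\alpha r^{|\alpha|}\xi_\alpha^2.$$

We claim that

$$|f(\tilde x)-f(x)|\le C_1\Big(\eta r^k+\sum_{i=1}^dr^{\nu_i-1}\big(\psi_i(a)-\psi_i(\tilde a)\big)^2+q(a-\tilde a)\Big),\tag{3.10}$$

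where $C_1$ depends only on the cell.

Fix $i$, write $\psi=\psi_i$ and $\nu=\nu_i$, and let $g:=\psi[P_f]-\psi[P_{\tilde f}]$. Since $\psi[\tilde f](\tilde x)=0$, (3.8) gives

$$|\psi[f](\tilde x)-g(\tilde x)|\le C\eta r^{k-\nu}.$$

We have $g(x_0)=\psi(a)-\psi(\tilde a)$. The components of $D\psi$ have order at most $\nu+1$. Expanding $P_f-P_{\tilde f}$ about $x_0$, we find on $Q$

$$\|\nabla g\|\le C\max_{1\le|\beta|\le\nu+1}|\partial^\beta(P_f-P_{\tilde f})|\le C\sum_\alpha r^{(|\alpha|-\nu-1)_+}|a_\alpha-\tilde a_\alpha|.$$

Consequently

$$r^{\nu-1}\psi[f](\tilde x)^2\le C\Big(\eta^2r^{2k-\nu-1}+r^{\nu-1}\big(\psi(a)-\psi(\tilde a)\big)^2+\sum_\alpha r^{\nu+1+2(|\alpha|-\nu-1)_+}(a_\alpha-\tilde a_\alpha)^2\Big).$$

Here $2k-\nu-1\ge k$ and $\nu+1+2(|\alpha|-\nu-1)_+\ge|\alpha|$. Substitution in (3.1) proves (3.10).

**iii)** For a polynomial $\varphi$ on $J$, write

$$R_\varphi:=\varphi(a)-\varphi(\tilde a)-\langle\nabla\varphi(\tilde a),a-\tilde a\rangle,$$

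the gradient being taken in $J$. Then

$$R_q=q(a-\tilde a),\qquad R_{\psi_i^2}=\big(\psi_i(a)-\psi_i(\tilde a)\big)^2+2\psi_i(\tilde a)R_{\psi_i}.$$

By (3.9) and Taylor's formula,

$$r^{\nu_i-1}|\psi_i(\tilde a)R_{\psi_i}|\le Cr^{\nu_i}\sum_{|\alpha|\le\nu_i}(a_\alpha-\tilde a_\alpha)^2\le Cq(a-\tilde a).$$

Hence, for a sufficiently large $\Lambda$ depending only on the cell, the polynomial

$$\Gamma:=C_1\Big(\sum_{i=1}^dr^{\nu_i-1}\psi_i^2+\Lambda q\Big)$$

satisfies, by (3.10),

$$|f(\tilde x)-f(x)|\le C_1\eta r^k+R_\Gamma.\tag{3.11}$$

Define

$$\gamma(f):=\Gamma(a(f)),\qquad b_\tau(f):=\sum_\alpha c_{\alpha\tau}\,r^{-|\alpha|}\,\frac{\partial\Gamma}{\partial a_\alpha}(a(f)).$$

By (3.9), $|\gamma(f)|\le C$. Since $\psi_i$ depends on $a_\alpha$ only when $|\alpha|\le\nu_i$, (3.9) also gives $|\frac{\partial\Gamma}{\partial a_\alpha}(a(f))|\le Cr^{|\alpha|}$. Thus $|b_\tau(f)|\le C$. In view of (3.7), inequality (3.11) yields (3.6). □

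In the proof below we absorb the signs of the $b_\tau$ by adding a fixed convex function, as in Hartman's theorem on compositions of differences of convex functions [13].

*Proof of Theorem 3.1.* Replacing each $F(x)$ by its closed convex hull preserves $h_p$ and can only enlarge $Z_k(F,u)$. So we assume that the values are compact and convex.

Every nonzero vector has a positive multiple in one of the $2m$ sets

$$\Pi_e:=\{p:\langle p,e\rangle=1,\ \|p\|\le\sqrt m\},\qquad e\in\{\pm e_1,\dots,\pm e_m\}.$$

Fix $e$ and a cell $\mathcal C$ with $\overline U\subset\Omega$. Let $A$ be the set of triples $(x,u,p)$ such that

$$u\in F(x),\qquad p\in\Pi_e\cap N_{F(x)}(u),\qquad(h_p|_U,x)\in\mathcal C.$$

There are countably many choices of $e$ and $\mathcal C$. It therefore suffices to prove both assertions for

$$Z(u):=\{x:(x,u,p)\in A\text{ for some }p\},\qquad\Delta:=\{u:Z(u)\ne\emptyset\}.$$

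Define $A_{\eta,\rho}$, $Z_{\eta,\rho}(u)$ and $\Delta_{\eta,\rho}$ in the same way, with $\mathcal C(\eta,\rho)$ in place of $\mathcal C$. From now on, constants may also depend on $m$ and on a bound for $F$ on $U$.

*The estimate on one cube.* Let $Q$ be a cube of side $r\le c\rho$, with $r$ so small that $\varepsilon:=C_0\eta r^k\le1$. For each $p$ occurring in a triple $(x,u,p)\in A_{\eta,\rho}$ with $x\in Q$, choose $y_\tau(p)\in F(x_\tau)$ such that $\langle p,y_\tau(p)\rangle=h_p(x_\tau)$. Put

$$H(p):=\gamma(h_p)+C_0\sum_\tau h_p(x_\tau),\qquad v(p):=\sum_\tau\big(C_0+b_\tau(h_p)\big)y_\tau(p),$$

$$w(p):=v(p)+\big(H(p)-\langle p,v(p)\rangle\big)e.$$

Then $\|w(p)\|\le C$.

Let $(x,u,p)$ and $(\tilde x,\tilde u,\tilde p)$ be two such triples. We have $C_0+b_\tau(h_{\tilde p})\ge0$ and

$$h_p(x_\tau)-h_{\tilde p}(x_\tau)\ge\langle p-\tilde p,y_\tau(\tilde p)\rangle.$$

Apply (3.6) with $f=h_p$ and $\tilde f=h_{\tilde p}$, writing $-b_\tau=C_0-(C_0+b_\tau)$. Since $\langle p,e\rangle=1$, we get

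$$|h_p(\tilde x)-h_p(x)|\le\varepsilon+H(p)-H(\tilde p)-\langle p-\tilde p,v(\tilde p)\rangle=\varepsilon+\langle p,w(p)-w(\tilde p)\rangle.$$

The left-hand side is nonnegative. It is also at least $\langle p,\tilde u-u\rangle$, because $\langle p,\tilde u\rangle\le h_p(\tilde x)$ and $\langle p,u\rangle=h_p(x)$. Therefore

$$\langle p,w(\tilde p)-w(p)\rangle\le\varepsilon,\qquad\big\langle p,(\tilde u+w(\tilde p))-(u+w(p))\big\rangle\le\varepsilon.$$

Lemma 2.1 applies to the triples $(p,\,u+w(p),\,w(p))$. It provides a union $W_Q$ of at most $C\varepsilon^{1-m}$ balls of radius $\varepsilon$ such that

$$Z_{\eta,\rho}(u)\cap Q\ne\emptyset\ \Longrightarrow\ u\in W_Q.\tag{3.12}$$

**i)** Let $s:=m-1+n/k$. Cover $U_0$ by a family $\mathcal Q_r$ of at most $Cr^{-n}$ cubes of side $r$. By (3.12), $\Delta_{\eta,\rho}$ is covered by balls of radius $\varepsilon$ for which the sum of the $s$-th powers of the diameters is at most

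$$Cr^{-n}\varepsilon^{1-m+s}\le C\eta^{n/k}.$$

Letting $r\to0$ gives $\mathcal H^s(\Delta_{\eta,\rho})\le C\eta^{n/k}$. Being Borel regular, $\mathcal H^s$ is continuous along increasing sequences of arbitrary sets. Letting $\rho\searrow0$, we get $\mathcal H^s(\Delta)\le C\eta^{n/k}$. As $\eta$ is arbitrary, $\mathcal H^s(\Delta)=0$.

**ii)** Let $k\le n$, and let $r$ and $\rho$ tend to $0$ through powers of $2$. Define

$$\phi_{\eta,\rho}:=\liminf_{r\to0}\ r^{n-k}\sum_{Q\in\mathcal Q_r}\mathbf 1_{W_Q},\qquad\phi_\eta:=\liminf_{\rho\to0}\phi_{\eta,\rho}.$$

Since $|W_Q|\le C\eta r^k$, two applications of Fatou's lemma give $\int\phi_\eta\le C\eta$. By (3.12), $\mathcal H^{n-k}(Z_{\eta,\rho}(u))\le C\phi_{\eta,\rho}(u)$ for every $u$. Hence $\mathcal H^{n-k}(Z(u))\le C\phi_\eta(u)$. The measurable function $\inf_{j\ge1}\phi_{1/j}$ has integral zero, so $\mathcal H^{n-k}(Z(u))=0$ almost everywhere. □

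**Remark 3.4.** Assertion i) is optimal for every $m$. For $\varphi\in C^k(\mathbb R^n)$ with set of critical values $\Sigma$, let $F(x):=\varphi(x)e_1+[0,1]^m$. All the $h_p$ are $C^k$, and the normal $-e_1$ shows that

$$\Sigma\times[0,1]^{m-1}\subset\Delta_k(F).$$

If $k=n-1\ge1$, then $\Sigma$ can contain an interval [22], and $\Delta_k(F)$ then has interior points. If $k\ge n$ and $0<s<n/k$, one can have $\mathcal H^s(\Sigma)>0$ [10, 3.4.4], and then $\mathcal H^{m-1+s}(\Delta_k(F))>0$. In particular, the order $\max\{n-m+1,1\}$, which suffices for single-valued mappings, does not suffice for convex-valued ones when $m,n\ge2$.

**Example 3.5.** A smooth parametrization of the values cannot replace the smoothness of the support function. Let $m\ge4$. Transplanting Whitney's function of three variables to the unit sphere of $\mathbb R^m$, we obtain a $C^2$ function $\omega$ on the sphere whose critical values contain an interval. For small $\delta>0$,

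$$\sigma(p):=\|p\|\big(1+\delta\,\omega(p/\|p\|)\big)$$

is the support function of a convex body $L$. Let $x$ range over the skew-symmetric $m\times m$ matrices and put $F(x):=\exp(x)L$. Then $h_p(x)=\sigma(\exp(-x)p)$.

Let $q$ be a critical point of $\omega$, so that $\sigma(q)q=\nabla\sigma(q)\in L$. Given $x$, put $p:=\exp(x)q$ and $u:=\sigma(q)p$. Then $u\in F(x)$, $p\in N_{F(x)}(u)$ and $\nabla h_p(x)=0$. As $x$ and $q$ vary, these points $u$ fill a spherical shell. By Proposition 4.1 below, metric regularity fails for each of them.

## 4. OPTIMALITY CONDITIONS

To allow unbounded values, we now consider

$$F(x)=G(x)+K,\tag{4.1}$$

where $G:\Omega\rightrightarrows\mathbb R^m$ has nonempty compact convex values and $K$ is a nonempty closed convex set, possibly $\{0\}$. Put $g_p(x):=\delta^*_{G(x)}(p)$. We assume:

**(H)** $\nabla g_p(x)$ exists and is continuous in $(p,x)\in\mathbb R^m\times\Omega$.

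This is the smooth form of the Lipschitz and semicontinuity assumptions of [1, Lemma 4.2]. It implies that $G$ is locally bounded and that $F$ is locally Lipschitz.

A typical example is a Minkowski combination $G(x)=\sum_i\lambda_i(x)L_i$ of finitely many arbitrary compact convex sets, with smooth $\lambda_i\ge0$. More generally, one may take the expectation

$$G(x)=\int\lambda(x,\xi)L(\xi)\,d\mu(\xi)$$

of a bounded random compact convex set whose law depends on the decision $x$. If the density $\lambda$ is $C^k$ in $x$, and its derivatives of orders $0,\dots,k$ are locally dominated by $\mu$-integrable functions, then (H) holds and every $g_p$ is $C^k$. Likewise, mollifying any continuous mapping with nonempty compact convex values gives a mapping that satisfies (H), with every $g_p$ of class $C^\infty$.

For $u\in F(x)$, the linearized cone of [1] becomes

$$D_F(x,u):=\{v\in\mathbb R^n:\langle\nabla g_p(x),v\rangle\ge0\ \text{ for all }p\in N_{F(x)}(u)\}.$$

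The following proposition is of a standard kind; compare [7] and [1, Lemma 4.4].

**Proposition 4.1.** *Let $F$ have the form (4.1) and satisfy (H). Let $\bar u\in F(\bar x)$ and $N:=N_{F(\bar x)}(\bar u)$. Then $F$ is metrically regular at $(\bar x,\bar u)$ if and only if*

$$\nabla g_p(\bar x)\ne0\quad\text{for all }p\in N\setminus\{0\}.\tag{4.2}$$

*In that case the contingent cone to $F^-(\bar u)$ at $\bar x$ is $D_F(\bar x,\bar u)$, and its polar is $\{-\nabla g_p(\bar x):p\in N\}$.*

*Proof.* Write $d_u(x):=d(u,F(x))$. When $d_u(x)>0$, let $p(x,u)$ be the unit vector pointing from the projection of $u$ on $F(x)$ towards $u$. Since $F$ is continuous, $p(x,u)$ is continuous where it is defined, and its cluster points as $(x,u)\to(\bar x,\bar u)$ lie in $N$. For $p=p(x,u)$ we have $d_u(z)\ge\langle p,u\rangle-\delta^*_{F(z)}(p)$, with equality at $z=x$. Thus

$$d_u(z)\ge d_u(x)+g_p(x)-g_p(z)\quad\text{for all }z\in\Omega.\tag{4.3}$$

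Using (4.3) also with $x$ and $z$ exchanged, and then (H), we see that $\nabla d_u(x)=-\nabla g_{p(x,u)}(x)$ wherever $d_u(x)>0$.

Assume (4.2). There is $c>0$ such that $\|\nabla d_u(x)\|\ge2c$ for all $(x,u)$ near $(\bar x,\bar u)$ with $d_u(x)>0$. Let $z$ minimize $d_u+c\|\cdot-x\|$ over a fixed small closed ball about $\bar x$. Then $\|z-x\|\le d_u(x)/c$, so $z$ is an interior point when $(x,u)$ is close enough to $(\bar x,\bar u)$. The gradient bound forces $d_u(z)=0$. This proves metric regularity.

Conversely, suppose that $F$ is metrically regular at $(\bar x,\bar u)$, and let $p\in N$ be a unit vector. For small $t>0$ there are points $x_t\in F^-(\bar u+tp)$ with $\|x_t-\bar x\|=O(t)$. They satisfy $g_p(x_t)-g_p(\bar x)\ge t$, so $\nabla g_p(\bar x)\ne0$.

For $p\in N$ we have $g_p\ge g_p(\bar x)$ on $F^-(\bar u)$. Hence the contingent cone lies in $D_F(\bar x,\bar u)$. For the reverse inclusion, let $v\in D_F(\bar x,\bar u)$. Whenever $d_{\bar u}(\bar x+tv)>0$, (4.3) with $p_t:=p(\bar x+tv,\bar u)$ gives

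$$d_{\bar u}(\bar x+tv)\le-t\langle\nabla g_{p_t}(\bar x),v\rangle+o(t).$$

The cluster points of $p_t$ as $t\searrow0$ lie in $N$, so $d_{\bar u}(\bar x+tv)=o(t)$. By regularity, $d(\bar x+tv,F^-(\bar u))=o(t)$.

Finally, for $p,q\in N$ the nonnegative function $g_p+g_q-g_{p+q}$ vanishes at $\bar x$, and so does its gradient. Therefore $\{-\nabla g_p(\bar x):p\in N\}$ is a convex cone. It is closed by (H) and (4.2), and the bipolar theorem gives the last assertion. □

**Theorem 4.2.** *Let $F$ have the form (4.1) and satisfy (H), and let every $g_p$ be of class $C^k$. Denote by $S(u)$ the set of $x\in F^-(u)$ such that $F$ is not metrically regular at $(x,u)$.*

i) *If $k\ge n$, then $\Delta:=\{u:S(u)\ne\emptyset\}$ satisfies $\mathcal H^{m-1+n/k}(\Delta)=0$, and so is Lebesgue null. If every $g_p$ is $C^\infty$, then $\Delta$ has Hausdorff dimension at most $m-1$.*

ii) *If $k<n$, then $\mathcal H^{n-k}(S(u))=0$ for almost every $u$.*

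*Proof.* For large integers $j$, let $F_j:=G+(K\cap j\mathbb B)$. This mapping is locally bounded, and its support function in the direction $p$ differs from $g_p$ by a constant.

Let $x\in S(u)$. Proposition 4.1 gives a nonzero $p\in N_{F(x)}(u)$ with $\nabla g_p(x)=0$. For some $j$ we have $u\in F_j(x)\subset F(x)$, and then $x\in Z_k(F_j,u)$. It remains to apply Theorem 3.1 to each $F_j$. □

We can now remove the regularity assumption from the Fermat condition. Recall that $f$ is epi-differentiable at $\bar x$ if the quotients $t^{-1}(f(\bar x+t\,\cdot)-f(\bar x))$ epi-converge, as $t\searrow0$, to a function $f'_{\bar x}$ with $f'_{\bar x}(0)>-\infty$.

**Theorem 4.3.** *Let $F$ have the form (4.1) and satisfy (H), and let every $g_p$ be of class $C^n$. There is a Lebesgue null set $\Delta$, depending only on $F$, such that the following hold for every $u\notin\Delta$, every $f:\Omega\to\mathbb R$ and every local solution $\bar x$ of $(P_u)$.*

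i) *If $f$ is epi-differentiable at $\bar x$, then $f'_{\bar x}(v)\le0$ for all $v\in D_F(\bar x,u)$.*

ii) *If $f$ is differentiable at $\bar x$, then*

$$\nabla f(\bar x)+\nabla g_p(\bar x)=0\quad\text{for some }p\in N_{F(\bar x)}(u).\tag{4.4}$$

*Moreover, if $f$ is of class $C^n$, then for almost every $u$ the values of $f$ at the points $\bar x\in F^-(u)$ satisfying (4.4) form a null subset of $\mathbb R$.*

*Proof.* Take $\Delta$ from Theorem 4.2, and let $v\in D_F(\bar x,u)$. By Proposition 4.1 there are $t_j\searrow0$ and $v_j\to v$ with $\bar x+t_jv_j\in F^-(u)$. Hence

$$f'_{\bar x}(v)\le\liminf_{j\to\infty}t_j^{-1}\big(f(\bar x+t_jv_j)-f(\bar x)\big)\le0.$$

For differentiable $f$, this says that $\nabla f(\bar x)$ lies in the polar of $D_F(\bar x,u)$, which is (4.4).

For the last assertion, consider $\tilde F(x):=F(x)\times\{f(x)\}$. It satisfies the hypotheses of Theorem 4.2 in $\mathbb R^{m+1}$, with $k=n$. If (4.4) holds, then the normal $(p,1)$ to $\tilde F(\bar x)$ at $(u,f(\bar x))$ violates (4.2). The points $(u,f(\bar x))$ therefore lie in a null subset of $\mathbb R^{m+1}$, and Fubini's theorem applies. □

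We close with an application to the nonconvex–concave minimax problem

$$(P^*_s)\qquad\text{Minimize }\ V_s(x):=\max_{\theta\in T}\{\Phi(x,\theta)+\langle s,\theta\rangle\}\ \text{ over } x\in\Omega,$$

where $T\subset\mathbb R^l$ is nonempty, compact and convex. Here $\partial$ denotes the Clarke subdifferential. No differentiability in $\theta$ is needed, and the order of smoothness in $x$ does not depend on $l$.

**Theorem 4.4.** *Let $\Phi:\Omega\times\mathbb R^l\to\mathbb R$ be concave in $\theta$ and of class $C^n$ in $x$, with $\Phi$ and $\nabla_x\Phi$ jointly continuous. Then for almost every $s\in\mathbb R^l$ the set $\{V_s(x):0\in\partial V_s(x)\}$ is Lebesgue null.*

*Proof.* Let $0\in\partial V_s(x)$. By [5, Theorem 2.1], $\partial V_s(x)$ is the convex hull of the vectors $\nabla_x\Phi(x,\theta)$, where $\theta$ ranges over the maximizers. So $0=\sum_i\lambda_i\nabla_x\Phi(x,\theta_i)$ for some convex weights $\lambda_i$ and maximizers $\theta_i$. By concavity, $\bar\theta:=\sum_i\lambda_i\theta_i$ is a maximizer, and the nonnegative function $\Phi(\cdot,\bar\theta)-\sum_i\lambda_i\Phi(\cdot,\theta_i)$ vanishes at $x$. Thus $\nabla_x\Phi(x,\bar\theta)=0$.

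It suffices to consider $x$ in an open set $\Omega'$ with compact closure in $\Omega$. Let $R$ be any integer bounding the norms of the supergradients of $\Phi(z,\cdot)$ at points of $T$, for all $z\in\Omega'$. Define the bounded mapping

$$F_R(z):=\{(s,-V_s(z)):\|s\|\le R\}\subset\mathbb R^{l+1},\qquad z\in\Omega'.$$

For $\theta\in T$ we have $\langle s,\theta\rangle-V_s(z)\le-\Phi(z,\theta)$, with equality exactly when $\theta$ is a maximizer. Equality occurs when $-s$ is a supergradient of $\Phi(z,\cdot)$ at $\theta$. Hence the support function of $F_R$ in the direction $(\theta,1)$ is $-\Phi(\cdot,\theta)$.

If $x\in\Omega'$, $\|s\|\le R$ and $0\in\partial V_s(x)$, the normal $(\bar\theta,1)$ shows that $(s,-V_s(x))\in\Delta_n(F_R)$. This set is null by Theorem 3.1. We conclude by Fubini's theorem, letting $R\to\infty$. □

**Remark 4.5.** For $n\ge3$, exceptional values of $s$ can occur even when $\Phi$ is a polynomial in $x$. By [22] there is a compactly supported $\varphi\in C^2(\mathbb R^n)$ whose critical values contain an interval. Choose $\Lambda$ so that $\chi:=\varphi+\Lambda\|\cdot\|^2$ is strongly convex, let $\chi^*$ be its conjugate, and put

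$$\Phi(x,\theta):=\langle x,\theta\rangle-\chi^*(\theta)-\Lambda\|x\|^2.$$

If $\Omega$ is a ball containing the support of $\varphi$ and $T$ is a large ball, then $V_0=\varphi$. Compare the representation of lower-$C^2$ functions in [6, Chapter 10].
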